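\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\tr}[1]{\operatorname{tr}\left[#1\right]}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\pa}[1]{\left(#1\right)}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\tw}{\widetilde{w}}
\newcommand{\bw}{\overline{w}}

\title{The worst-case risk of geometric iterate averaging\\ for every covariance and every target}
\author{Claude}
\date{Autonomous unpublished manuscript}

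\begin{document}
\maketitle

\begin{abstract}
We study stochastic gradient descent for least squares with the geometric Polyak--Ruppert averaging of Neu and Rosasco. Under their assumptions, and for every covariance operator, target and noise level, we determine the worst-case excess risk up to universal constants. The answer is the risk of fixed-design ridge regression plus an explicit term that measures how far sampling noise can move the initial error between eigendirections. It improves their main bound by a factor that can be of the order of the sample size, and it is attained by bounded, well-specified data. We also determine the worst-case risk of Tikhonov-regularized SGD. Finally, for polynomial spectra and a fixed stepsize, we show that no convex averaging scheme has a worst-case risk of smaller order than both the uniform average and the initial point.
\end{abstract}

\section{Introduction}

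Averaging the iterates of stochastic gradient descent (SGD) is a classical way of reducing their variance \citep{R88,PJ92}. For least squares, \citet{BM13} proved that it gives fast rates with a constant stepsize, assuming only two fourth-moment conditions that hold for all bounded data. Their analysis was refined by \citet{DB15}, extended to kernel methods by \citet{DB16}, and adapted to Tikhonov-regularized SGD by \citet{DFB17} and to tail averaging by \citet{J18}. \citet{NR18} discovered that the averaging weights can themselves act as a regularizer. With geometrically decaying weights, the mean of the average follows the ridge path, and the risk obeys a bound similar to that of regularized SGD. \citet{WBY20} extended this correspondence to other stepsize schedules and algorithms.

The bounds of \citet{DFB17} and \citet{NR18} contain the usual bias and variance of ridge regression, and also a third term caused by the randomness of the covariates. Sharp versions of this term are known for uniform averaging \citep{Z21} and, under a further spectral condition, for tail averaging \citep{ZLG26}; see also \citet{LG25} on exponential moving averages. These results require the fourth moments to be comparable to Gaussian ones, which boundedness does not imply. For bounded covariates, \citet{BBG20} show that rates in noiseless problems depend on properties of the distribution beyond its covariance. \citet{K26} obtains refined upper bounds under the conditions of \citet{BM13}, for a different algorithm that begins with an explicitly regularized phase. To our knowledge, the correct size of the third term under those conditions, for a given covariance and target, was not known even for uniform averaging.

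In this paper we determine it. Our main result gives an explicit function of the covariance, the initial error and the algorithm's parameters that bounds the risk of geometric averaging for every distribution allowed by \citet{NR18}. For every value of these arguments, some bounded distribution attains the bound up to a universal constant. Hence no guarantee stated in terms of the same quantities can be better by more than a constant. The formula is not quadratic in the initial error, and we show that no quadratic expression is sharp. The same tools give matching bounds for regularized SGD, and a lower bound for all convex averaging schemes.

Section~\ref{sec:pre} describes the setting and the bound we improve. Section~\ref{sec:filter} expresses the risk of an average through spectral filters. Section~\ref{sec:main} states and discusses the results, and Section~\ref{sec:proof} derives the main theorem from four lemmas. The remaining proofs are in the appendices.

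\paragraph{Notation.} We work in a real separable Hilbert space $\HH$. The operator $f\otimes f$ maps $u$ to $\ip{f}{u}f$, the symbol $\preccurlyeq$ denotes the positive semi-definite (PSD) order, and $\norm{A}$ is the operator norm. For PSD $A$ we write $\norm{f}_A^2=\ip{f}{Af}$. We set $a_+=\max\{a,0\}$ and $0^0=1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, except in Appendix~\ref{app:all}.

\section{Preliminaries}\label{sec:pre}

Let $(x,y)$ be a square-integrable random pair in $\HH\times\mathbb{R}$, and suppose that $\E(\ip{w}{x}-y)^2$ has a minimizer $w^*\in\HH$. Write $X=x\otimes x$, $\Sigma=\E X$ and $\varepsilon=y-\ip{w^*}{x}$. Then $\E[\varepsilon x]=0$, and the excess risk of $w$ is
\[
\Delta(w)=\norm{w-w^*}_\Sigma^2 .
\]
The kernel of $\Sigma$ plays no role, so we assume that $\Sigma=\sum_i s_i\,e_i\otimes e_i$ for an orthonormal basis $(e_i)$ and $s_1\ge s_2\ge\dots>0$. Given independent copies $(x_t,y_t)$ of $(x,y)$ and a deterministic $w_0$, SGD with stepsize $\eta>0$ computes
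\[
w_t=w_{t-1}-\eta\pa{\ip{x_t}{w_{t-1}}-y_t}x_t .
\]
We denote the initial error by $\theta=w_0-w^*$ and its coordinates by $\theta_i=\ip{\theta}{e_i}$.

For a probability vector $p=(p_0,\dots,p_n)$, let $\bw_p=\sum_t p_tw_t$. The \emph{geometric Polyak--Ruppert average} with discount $q\in(0,1]$ is the case $p_t=q^t/N$:
\begin{equation}\label{eq:geo}
\tw_n=\frac1N\sum_{t=0}^n q^tw_t,\qquad N=\sum_{t=0}^n q^t,\qquad \mu=\frac1{\eta N}.
\end{equation}
We think of $N$ as the effective sample size and of $\mu$ as the effective regularization level. Uniform averaging corresponds to $q=1$. Since $(1-q)N=1-q^{n+1}$ and $N\ge(n+1)q^n$, we have
\begin{equation}\label{eq:N}
1-q\le \frac1N\le 1-q+\frac1{n+1}.
\end{equation}

\citet{NR18} use a parameter $\lambda\in[0,1/\eta)$, with $\gamma=\eta/(1+\eta\lambda)$ and $q=1-\gamma\lambda\in(1/2,1]$.\footnote{This is the discount in their analysis. Their definition of the average displays $1-\eta\lambda$ instead. Our upper bound holds for every $q\in(0,1]$ and so covers both.} Let $\Lambda=\lambda+1/(\gamma(n+1))$. Under the assumptions recalled in Section~\ref{sec:main}, and for $\eta\le1/(2R^2)$, their main theorem states that
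\begin{equation}\label{eq:NR}
\begin{split}
\E\Delta(\tw_n)\lesssim{}&\pa{\gamma\lambda+\frac1{n+1}}\sigma^2\tr{\Sigma^2(\Sigma+\lambda I)^{-2}}
+\Lambda^2\norm{(\Sigma+\lambda I)^{-1}\theta}_\Sigma^2\\
&+\Lambda^2\tr{\Sigma(\Sigma+\lambda I)^{-1}}\bigl\|(\Sigma+\lambda I)^{-1/2}\theta\bigr\|^2 .
\end{split}
\end{equation}
The last term is at least the bias term multiplied by an effective dimension. Our task is to find what should replace it. We do not use~\eqref{eq:NR} in any proof.

\section{Geometric averaging applies a ridge filter to the gradient noise}\label{sec:filter}

We first compute how the noise of each step enters the output. In this section we only assume that $\E\norm{x}^4$ and $\E[\varepsilon^2\norm{x}^2]$ are finite. The errors $\delta_t=w_t-w^*$ satisfy
\begin{equation}\label{eq:rec}
\delta_t=(I-\eta X_t)\delta_{t-1}+\eta\varepsilon_tx_t=(I-\eta\Sigma)\delta_{t-1}+\eta\zeta_t,
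\qquad \zeta_t=\varepsilon_tx_t+(\Sigma-X_t)\delta_{t-1}.
\end{equation}
The $\zeta_t$ are square-integrable martingale differences, so the mean of $\delta_t$ is $z_t=(I-\eta\Sigma)^t\theta$. Let $T$ be a random index with law $p$, and define
\[
h_k(s)=\sum_{t=k}^n p_t(1-\eta s)^{t-k},\qquad 0\le k\le n .
\]
The identity below comes from the representation of \citet{PJ92}.

\begin{proposition}\label{prop:filter}
For every probability vector $p$,
\begin{equation}\label{eq:identity}
\E\Delta(\bw_p)=\norm{h_0(\Sigma)\theta}_\Sigma^2+\eta^2\sum_{k=1}^n\E\norm{h_k(\Sigma)\zeta_k}_\Sigma^2 .
\end{equation}
For the geometric weights, $0<s\le1/\eta$ and $0\le k\le n$,
\begin{equation}\label{eq:filter}
\PP{T\ge k}\frac{\mu}{s+\mu}\le h_k(s)\le q^k\min\Bigl\{1,\frac\mu s\Bigr\}.
\end{equation}
\end{proposition}

\begin{proof}
Unrolling~\eqref{eq:rec} gives $\bw_p-w^*=h_0(\Sigma)\theta+\eta\sum_{k=1}^n h_k(\Sigma)\zeta_k$. These terms are orthogonal in $L^2$, which proves~\eqref{eq:identity}. For geometric weights, $h_k(s)=\frac{q^k}N\sum_{j=0}^{n-k}q^j(1-\eta s)^j$, and the sum is at most $\min\{N,1/(\eta s)\}$. For the lower bound, $\PP{T>t}\le q^t=Np_t$ implies
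\[
\PP{T\ge k}-h_k(s)=\eta s\sum_{t=k}^n(1-\eta s)^{t-k}\,\PP{T>t}\le\frac s\mu\,h_k(s).\qedhere
\]
\end{proof}

By~\eqref{eq:filter}, an error created early in the run is measured in the norm of the operator
\[
G=\sum_i g_i\,e_i\otimes e_i,\qquad g_i=\min\Bigl\{s_i,\frac{\mu^2}{s_i}\Bigr\}\le\mu .
\]
Errors therefore cost most in the directions whose eigenvalues are close to $\mu$.

\section{Main result: Matching finite-time bounds}\label{sec:main}

We make the same two assumptions as \citet{NR18}.

\begin{assumption}\label{ass:cov}
For some $R>0$, we have $\E[\norm{x}^2x\otimes x]\preccurlyeq R^2\Sigma$.
\end{assumption}

\begin{assumption}\label{ass:res}
For some $\sigma\ge0$, we have $\E[\varepsilon^2x\otimes x]\preccurlyeq\sigma^2\Sigma$.
\end{assumption}

The first holds when $\norm{x}\le R$, and it forces $\tr\Sigma\le R^2$. The second allows the model to be misspecified. Let $\Pc=\Pc(\Sigma,w^*,R,\sigma)$ be the set of distributions with covariance $\Sigma$ and minimizer $w^*$ that satisfy both.

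Our bound has three terms. The first two are
\[
B=\sum_i g_i\theta_i^2,\qquad V=\frac{\sigma^2d_\mu}N,\qquad\text{where}\quad d_\mu=\sum_i\min\Bigl\{1,\frac{s_i^2}{\mu^2}\Bigr\}.
\]
Within a factor of $4$, they equal $\mu^2\norm{(\Sigma+\mu I)^{-1}\theta}_\Sigma^2$ and $\frac{\sigma^2}N\tr{\Sigma^2(\Sigma+\mu I)^{-2}}$. These are the bias and variance of fixed-design ridge regression with $N$ samples and parameter $\mu$. For the third term, define for $\nu,v,c>0$ and $u\ge0$
\[
F_\nu(v)=\sum_{i:\,\nu<s_i\le v}\theta_i^2,\qquad
K_\nu(u)=\sup_{v>0}\,\min\Bigl\{1,\frac uv\Bigr\}F_\nu(v),\qquad
m(c)=\sum_{i:\,g_i>c}s_i ,
\]
and set
\begin{equation}\label{eq:Gamma}
\Gamma=\eta R^2\int_0^\mu K_\mu\bigl(m(c)\bigr)\,dc .
\end{equation}
The function $K_\nu$ is nondecreasing and $K_\nu(u)/u$ is nonincreasing. We also record that
\begin{equation}\label{eq:mass}
\int_0^\mu m(c)\,dc=\tr{\Sigma G}=\mu^2d_\mu,\qquad V=\eta^2N\sigma^2\tr{\Sigma G}.
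\end{equation}

\begin{theorem}\label{thm:main}
Let $\tr\Sigma\le R^2$, $\eta\le1/R^2$, $q\in[1/2,1]$ and $n\ge1$. For all $w_0,w^*\in\HH$ and $\sigma\ge0$, the average~\eqref{eq:geo} satisfies
\[
\frac1{2016}\,(B+V+\Gamma)\;\le\;\sup_{\Pc}\E\Delta(\tw_n)\;\le\;21\,(B+V+\Gamma).
\]
The upper bound holds for all $q\in(0,1]$. The lower bound is achieved by a distribution in which $\norm x\le R$ and $\varepsilon$ is uniform on $\{-\sigma,\sigma\}$ and independent of $x$.
\end{theorem}

We have not optimized the constants. The distribution in the lower bound depends on $\theta$ and $\mu$, and other members of $\Pc$ may have a smaller risk.

\subsection{Discussion}

\paragraph{What does $\Gamma$ measure?} Informally, an error along an eigenvalue $s>\mu$ survives for about $1/(\eta s)$ steps. During this time the updates move part of it into other directions. Assumption~\ref{ass:cov} limits what direction $i$ can send or receive in proportion to $s_i$, and each unit it receives costs $g_i$. The worst distribution pairs the strongest sources with the most expensive receivers. In~\eqref{eq:Gamma}, $m(c)$ is the total capacity of the receivers that cost more than $c$, and $\eta R^2K_\mu(u)$ is the order of the squared error that can be moved into capacity $u$.

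\paragraph{Comparison with \citet{NR18}.} We have $K_\mu(u)\le\sum_{s_i>\mu}\theta_i^2\min\{1,u/s_i\}$. Together with~\eqref{eq:mass}, this gives the simpler estimate
\begin{equation}\label{eq:simple}
\Gamma\le\eta R^2\sum_{s_i>\mu}\frac{\theta_i^2}{s_i}\int_0^\mu\min\{s_i,m(c)\}\,dc
\le\eta R^2\mu^2\sum_{s_i>\mu}\frac{\theta_i^2}{s_i}\min\Bigl\{d_\mu,\frac{s_i}\mu\Bigr\}.
\end{equation}
In their parametrization, \eqref{eq:N} yields $\lambda/2\le\mu\le\Lambda$ and $1/N\le\gamma\lambda+1/(n+1)$. In particular $d_\mu\le16\tr{\Sigma^2(\Sigma+\lambda I)^{-2}}$. So $V$, $B$ and $\Gamma$ are at most constant multiples of the first, second and third terms of~\eqref{eq:NR}, respectively. Thus Theorem~\ref{thm:main} implies~\eqref{eq:NR}. It also allows twice the stepsize, and remains finite for $\lambda=0$ in infinite dimension.

The gain can be large. Take $\Sigma=(R^2/d)I$ in dimension $d\le N/4$, with $\sigma=0$, $\eta=1/(2R^2)$ and $\lambda=1/(\eta(n+1))$, so that $N\asymp n$. All the $g_i$ are equal and $K_\mu\le\norm\theta^2$, so $\Gamma\le B$ and the risk is of order $B$. The right side of~\eqref{eq:NR} is of order $dB$, and $d$ can be of order $n$. For $d\asymp\sqrt n$, even the last expression in~\eqref{eq:simple} is too large by a factor of order $\sqrt n$.

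\paragraph{Could a quadratic bound be sharp?} The bound~\eqref{eq:NR} depends on $\theta$ through a quadratic form. Every bound of this type must lose an unbounded factor somewhere. Let $\Sigma$ have $J$ eigenvalues equal to $1$, together with the eigenvalues $2^jJ$ for $1\le j\le J$. Take $\sigma=0$, $q=1$ and $n+1=R^2=1/\eta=\tr\Sigma$. Then $\mu=1$, $d_\mu=2J$ and $J\asymp\log n$. Let $f_j$ be an eigenvector for $2^jJ$ with $\norm{f_j}^2=2^jJ$.

For $\theta=f_j$ we have $K_\mu(u)=\min\{u,2^jJ\}$ and $m\ge J$ on $(0,1)$, so $\Gamma\ge J$. A quadratic form that bounds the worst-case risk is therefore $\gtrsim J$ at every $f_j$. Averaging over signs, it is $\gtrsim J^2$ at some $\theta=\sum_j\pm f_j$. For this $\theta$, however, $B=J$ and $F_\mu(v)\le2v$, so $\Gamma\le4J$ and the worst-case risk is $\lesssim J$.

\paragraph{When does averaging achieve the ridge risk?} If $s_1\le\mu$, then $\Gamma=0$. Otherwise, let
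\[
D=\frac1{\mu^2}\int_0^\mu\min\{s_1,m(c)\}\,dc .
\]
By~\eqref{eq:simple}, $\Gamma\le\eta R^2DB$, and equality holds for $\theta=e_1$. The largest ratio of the worst-case risk to $B+V$, over all targets and noise levels, is therefore of order $1+\eta R^2D$. For isotropic covariances, $D=1$ in every dimension. At the other extreme, let $\eta=1/R^2$, let $N>2$ be an even integer, and let $\Sigma$ have one eigenvalue $R^2/2$ and $N/2$ eigenvalues $\mu$. Then $D=N/2$. So the equivalence with ridge regression that holds for the mean can fail for the risk by a factor of order $N$.

\paragraph{Geometric averaging vs.\ explicit regularization.} Let $\gamma=q\eta$ and $\lambda=(1-q)/\gamma$, in agreement with Section~\ref{sec:pre}. \citet{DFB17} study the uniform average of the iterates
\[
\wh w_t=\wh w_{t-1}-\gamma\bigl[(\ip{x_t}{\wh w_{t-1}}-y_t)x_t+\lambda(\wh w_{t-1}-w_0)\bigr],\qquad\wh w_0=w_0 .
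\]
Our method also gives the sharp form of their bound.

\begin{theorem}\label{thm:tik}
Under the conditions of Theorem~\ref{thm:main}, and with $\rho=N/(n+1)\le1$,
\[
\sup_{\Pc}\E\Delta\Bigl(\frac1{n+1}\sum_{t=0}^n\wh w_t\Bigr)\asymp B+\rho V+\rho^2\Gamma .
\]
\end{theorem}

The proof is in Appendix~\ref{app:tik}. By~\eqref{eq:N}, $1/\rho\asymp1+\gamma\lambda n$. The two methods thus have the same worst-case risk, up to constants, whenever $\gamma\lambda n\lesssim1$. For larger $\lambda$, geometric averaging loses a factor of order $\gamma\lambda n$ in the variance, as \citet{NR18} anticipated. It loses the square of that factor in the third term.

\paragraph{Can other weights do better?} Tail averaging reduces the bias along large eigenvalues. This helps on well-conditioned problems \citep{J18}. It also helps on smooth nonparametric problems when the stepsize shrinks, or the minibatch grows, with $n$ \citep{MNR19}. For a fixed stepsize and a polynomial spectrum, the effect behind $\Gamma$ removes this advantage in the worst case, and it does so for every target.

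\begin{theorem}\label{thm:all}
Suppose that $c_1i^{-r}\le s_i\le c_2i^{-r}$ for all $i\ge1$, where $r>1$ and $c_1,c_2>0$. Let $\tr\Sigma\le R^2$ and $\eta\le1/R^2$. There is $c>0$, depending only on $\Sigma$, $R$ and $\eta$, such that for all $n\ge1$, $w_0$, $w^*$, $\sigma$ and all probability vectors $p$ on $\{0,\dots,n\}$,
\[
\sup_{\Pc}\E\Delta(\bw_p)\ge c\,\min\Bigl\{\Delta(w_0),\ \sup_{\Pc}\E\Delta\Bigl(\frac1{n+1}\sum_{t=0}^nw_t\Bigr)\Bigr\}.
\]
\end{theorem}

This covers tail averages, exponential moving averages and the last iterate, even if $p$ is tuned with knowledge of $\Sigma$, $w^*$ and $\sigma$. The proof is in Appendix~\ref{app:all}.

\paragraph{Open questions.} Theorem~\ref{thm:all} does not cover signed or data-dependent weights. We also do not know the best weights for spectra with large gaps, where tail averaging can be much better than uniform averaging.

\section{The proof of Theorem~\ref{thm:main}}\label{sec:proof}

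Both bounds start from~\eqref{eq:identity}. Throughout, $\tr\Sigma\le R^2$ and $\eta R^2\le1$, so that $\eta s_i\le1$ for all $i$. The lemmas of this section are proved in Appendix~\ref{app:tools}.

\paragraph{The upper bound.} Fix a distribution in $\Pc$. As in \citet{BM13}, we separate a noiseless process from a pure-noise process. For $f\in\HH$, define
\[
\alpha_t(f)=(I-\eta X_t)\alpha_{t-1}(f),\quad\alpha_0(f)=f,\qquad\quad
\beta_t=(I-\eta X_t)\beta_{t-1}+\eta\varepsilon_tx_t,\quad\beta_0=0 .
\]
Then $\delta_t=\alpha_t(\theta)+\beta_t$, and
\[
\zeta_k=(\Sigma-X_k)\alpha_{k-1}(\theta)+\xi_k,\qquad \xi_k=\varepsilon_kx_k+(\Sigma-X_k)\beta_{k-1}.
\]
The second part is handled by a covariance bound in the manner of \citet{J17}.

\begin{lemma}\label{lem:noise}
For every $k$, we have $\E[\xi_k\otimes\xi_k]\preccurlyeq2\sigma^2\Sigma$.
\end{lemma}

For the first part we introduce, for bounded PSD operators $A$, the quantity
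\[
Q(A,f)=\eta^2\sum_{t=0}^{n-1}q^{2t}\,\E\norm{X_{t+1}\alpha_t(f)}_A^2 .
\]
It is linear in $A$, and its square root is a seminorm in $f$. We need two estimates, one in terms of the norm of $A$ and one in terms of $\tr{\Sigma A}$.

\begin{lemma}\label{lem:endpoints}
Let $f_i=\ip f{e_i}$.
\begin{enumerate}
\item[(a)] We have $Q(A,f)\le2\eta R^2\norm A\sum_if_i^2\min\{1,s_i/\mu\}$.
\item[(b)] If $\sum_{s_i\le v}f_i^2\le Hv$ for all $v>0$, then $Q(A,f)\le2\pi\eta R^2H\tr{\Sigma A}$.
\end{enumerate}
\end{lemma}

Part (b) rests on Hilbert's inequality. The constant $H$ is a maximum over spectral scales, whereas the norm in the third term of~\eqref{eq:NR} sums over them. Applying both parts to each level set of $G$, with a different splitting of $\theta$ at each level, gives the following.

\begin{lemma}\label{lem:interp}
We have $\sqrt{Q(G,\theta)}\le\sqrt{2B}+4\sqrt\Gamma$.
\end{lemma}

By~\eqref{eq:filter}, $\Sigma h_k(\Sigma)^2\preccurlyeq q^{2k}G$. A variance is at most the corresponding second moment, so $\E\norm{(\Sigma-X_k)\alpha_{k-1}(\theta)}_G^2\le\E\norm{X_k\alpha_{k-1}(\theta)}_G^2$. Also, Lemma~\ref{lem:noise} and~\eqref{eq:mass} give $\eta^2\sum_{k=1}^nq^{2k}\E\norm{\xi_k}_G^2\le2V$. Using Minkowski's inequality in~\eqref{eq:identity}, and then Cauchy--Schwarz, we obtain
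\[
\E\Delta(\tw_n)\le B+\pa{\sqrt{2V}+\sqrt{2B}+4\sqrt\Gamma}^2\le B+20(B+V+\Gamma).
\]

\paragraph{The lower bound.} We state the construction for a general threshold $\nu>0$, since Theorem~\ref{thm:all} needs it too. For $j\ge0$, let $\tau_j=2^j\nu$, and call $I_j=\{i:\tau_j<s_i\le2\tau_j\}$ the $j$th \emph{block}.

\begin{lemma}\label{lem:design}
Let $A=\sum_ia_i\,e_i\otimes e_i$ be compact and PSD, with $a_i\le2a_l$ whenever $i$ and $l$ lie in the same block. Let $m_A(c)=\sum_{a_i>c}s_i$ and $L=\lceil1/(3\eta\nu)\rceil$. There is a distribution in $\Pc$, with $\norm x\le R$ and with $\varepsilon$ uniform on $\{-\sigma,\sigma\}$ and independent of $x$, such that
\[
\eta^2\sum_{k=1}^L\E\norm{\zeta_k}_A^2\ge\eta^2L\sigma^2\tr{\Sigma A}
+\pa{\frac{\eta R^2}{56}\int_0^\infty K_\nu\bigl(m_A(c)\bigr)\,dc-\norm\theta_A^2}_+ .
\]
\end{lemma}

Apply the lemma with $\nu=\mu$ and $A=G$, so that $L=\lceil N/3\rceil$. The block condition holds because $g_i=\mu^2/s_i$ when $s_i>\mu$. Since $N\ge1+q\ge3/2$, we have $L\le2N/3$. Each weight is at most $1/N$, so $\PP{T\ge k}\ge1-k/N\ge1/3$ for $k\le L$, and in particular $L\le n$. Now~\eqref{eq:filter} gives $\Sigma h_0(\Sigma)^2\succcurlyeq G/4$, and $\Sigma h_k(\Sigma)^2\succcurlyeq G/36$ for $1\le k\le L$. By~\eqref{eq:identity} and~\eqref{eq:mass},
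\[
\E\Delta(\tw_n)\ge\frac B4+\frac1{36}\pa{\frac V3+\frac\Gamma{56}-B}\ge\frac{B+V+\Gamma}{2016}.
\]
This proves Theorem~\ref{thm:main}.\qed

\appendix

\section{Tools for proving Theorem~\ref{thm:main}}\label{app:tools}

For a bounded self-adjoint operator $C$, let
\[
\Sw C=\E[XCX],\qquad\TT C=\E[(I-\eta X)C(I-\eta X)].
\]
Both maps are linear and preserve the PSD order. Assumption~\ref{ass:cov} and $\eta R^2\le1$ give
\begin{equation}\label{eq:ops}
\Sw I\preccurlyeq R^2\Sigma,\qquad\TT I=I-2\eta\Sigma+\eta^2\Sw I\preccurlyeq I-\eta\Sigma .
\end{equation}
For PSD $C$ we also have
\begin{equation}\label{eq:center}
\E[(\Sigma-X)C(\Sigma-X)]=\Sw C-\Sigma C\Sigma\preccurlyeq\Sw C .
\end{equation}

\subsection{The proof of Lemma~\ref{lem:noise}}

Let $C_t=\E[\beta_t\otimes\beta_t]$. The vector $\beta_{t-1}$ has mean zero and is independent of $(x_t,y_t)$, so the cross terms vanish in the two computations below. If $C_{t-1}\preccurlyeq\eta\sigma^2I$, then~\eqref{eq:ops} gives
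\[
C_t=\TT C_{t-1}+\eta^2\E[\varepsilon^2X]\preccurlyeq\eta\sigma^2(I-\eta\Sigma)+\eta^2\sigma^2\Sigma=\eta\sigma^2I .
\]
Since $C_0=0$, this bound holds for all $t$. By~\eqref{eq:center},
\[
\E[\xi_k\otimes\xi_k]\preccurlyeq\sigma^2\Sigma+\Sw C_{k-1}\preccurlyeq(1+\eta R^2)\sigma^2\Sigma,
\]
and $\eta R^2\le1$.\qed

\subsection{The proof of Lemma~\ref{lem:endpoints}}

We first show that the second moments of a noiseless process, summed over time, are controlled by its mean. The extra generality is used in Appendix~\ref{app:tik}.

\begin{lemma}\label{lem:mean}
Let $\phi_t=\varrho(I-\eta X_t)\phi_{t-1}+b$, where $\varrho\in(0,1]$ and $\phi_0,b\in\HH$ are deterministic. Let $\bar\phi_t=\E\phi_t$.
\begin{enumerate}
\item[(a)] If $\omega_0\ge\dots\ge\omega_{n-1}\ge0$, then $\sum_{t<n}\omega_t\E\norm{\phi_t}_\Sigma^2\le2\sum_{t<n}\omega_t\|\bar\phi_t\|_\Sigma^2$.
\item[(b)] If $\sum_{t<n}\bar\phi_t\otimes\bar\phi_t\preccurlyeq aI$, then $\sum_{t<n}\E[\phi_t\otimes\phi_t]\preccurlyeq2aI$.
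\end{enumerate}
\end{lemma}

\begin{proof}
The centered process $\psi_t=\phi_t-\bar\phi_t$ satisfies $\psi_0=0$ and
\[
\psi_t=\varrho(I-\eta X_t)\psi_{t-1}+\varrho\eta(\Sigma-X_t)\bar\phi_{t-1}.
\]
The two terms are uncorrelated, because $\psi_{t-1}$ has mean zero and is independent of $x_t$. By~\eqref{eq:center}, the covariance $D_t=\E[\psi_t\otimes\psi_t]$ obeys
\begin{equation}\label{eq:D}
D_t\preccurlyeq\TT D_{t-1}+\eta^2\Sw(\bar\phi_{t-1}\otimes\bar\phi_{t-1}).
\end{equation}
Take traces, and use $\tr{\TT C}=\tr{C\,\TT I}$, $\tr{\Sw C}=\tr{C\,\Sw I}$ and~\eqref{eq:ops}. This gives
\[
\tr{D_t}\le\tr{D_{t-1}}-\eta\tr{\Sigma D_{t-1}}+\eta\|\bar\phi_{t-1}\|_\Sigma^2 .
\]
Telescoping shows that $\sum_{t\le l}\tr{\Sigma D_t}\le\sum_{t\le l}\|\bar\phi_t\|_\Sigma^2$ for every $l$. Multiply by $\omega_l-\omega_{l+1}$, with $\omega_n=0$, and sum over $l<n$. Part (a) follows, since $\E\norm{\phi_t}_\Sigma^2=\|\bar\phi_t\|_\Sigma^2+\tr{\Sigma D_t}$.

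For (b), unroll~\eqref{eq:D}, sum over $t$, and use $\eta\Sigma\preccurlyeq I-\TT I$:
\[
\sum_{t<n}D_t\preccurlyeq\eta^2\sum_{j<n}\TT^j\Sw(aI)\preccurlyeq a\eta^2R^2\sum_{j<n}\TT^j\Sigma
\preccurlyeq a\sum_{j<n}\pa{\TT^jI-\TT^{j+1}I}\preccurlyeq aI .
\]
It remains to add $\sum_{t<n}\bar\phi_t\otimes\bar\phi_t$.
\end{proof}

We apply this to $\phi_t=\alpha_t(f)$, whose mean is $\bar\phi_t=(I-\eta\Sigma)^tf$.

\emph{Part (a).} Assumption~\ref{ass:cov} gives $\E\norm{X_{t+1}\phi_t}_A^2\le R^2\norm A\,\E\norm{\phi_t}_\Sigma^2$. By Lemma~\ref{lem:mean}(a),
\[
Q(A,f)\le2\eta^2R^2\norm A\sum_if_i^2s_i\sum_{t<n}q^{2t}(1-\eta s_i)^{2t}.
\]
The inner sum is at most $\min\{N,1/(\eta s_i)\}$, which gives the claim.

\emph{Part (b).} The operator $Z=\sum_{t<n}\bar\phi_t\otimes\bar\phi_t$ has the same norm as the Gram matrix of the vectors $\bar\phi_t$. This is a Hankel matrix, and we bound it by the classical comparison with the Hilbert matrix \citep{W66}. The measure with mass $f_i^2$ at each $s_i$ is supported on $(0,1/\eta]$ and gives mass at most $Hv$ to $(0,v]$. The function $v\mapsto(1-\eta v)^{t+l}$ is nonnegative and nonincreasing on this interval. Integrating over its level sets yields
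\[
0\le\ip{\bar\phi_t}{\bar\phi_l}=\sum_if_i^2(1-\eta s_i)^{t+l}\le H\int_0^{1/\eta}(1-\eta v)^{t+l}\,dv=\frac H{\eta(t+l+1)} .
\]
Hilbert's inequality \citep[Chapter~IX]{HLP} states that $\sum_{t,l\ge0}|c_t||c_l|/(t+l+1)\le\pi\sum_tc_t^2$ for every real sequence $(c_t)$. Hence $Z\preccurlyeq(\pi H/\eta)I$. By Lemma~\ref{lem:mean}(b) and~\eqref{eq:ops},
\[
Q(A,f)\le\eta^2\operatorname{tr}\Bigl[A\,\Sw\Bigl(\sum_{t<n}\E[\phi_t\otimes\phi_t]\Bigr)\Bigr]\le2\pi\eta R^2H\tr{\Sigma A},
\]
as claimed.\qed

\subsection{The proof of Lemma~\ref{lem:interp}}

We use the level-dependent splitting familiar from real interpolation. \citet{K26} also combines two estimates of the noiseless error, with a single spectral threshold. Here the threshold varies over the level sets of $G$.

Write $\theta=\theta^-+\theta^+$, where $\theta^-$ keeps the coordinates with $s_i\le\mu$. Since $\norm G\le\mu$, Lemma~\ref{lem:endpoints}(a) gives
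\[
Q(G,\theta^-)\le2\sum_{s_i\le\mu}s_i\theta_i^2\le2B .
\]
Let $P_c$ be the projection onto the span of $\{e_i:g_i>c\}$. Then $\norm f_G^2=\int_0^\mu\norm f_{P_c}^2\,dc$ for all $f$, so Tonelli's theorem gives $Q(G,\theta^+)=\int_0^\mu Q(P_c,\theta^+)\,dc$.

Fix $c$ with $P_c\ne0$, and put $u=m(c)=\tr{\Sigma P_c}$. Split $\theta^+=\theta'+\theta''$, where $\theta'$ keeps the coordinates with $s_i\le u$. We have $\norm{\theta'}^2=F_\mu(u)\le K_\mu(u)$, so part (a) gives $Q(P_c,\theta')\le2\eta R^2K_\mu(u)$. The sum $\sum_{s_i\le v}(\theta''_i)^2$ vanishes for $v\le u$, and is at most $F_\mu(v)\le vK_\mu(u)/u$ for $v>u$. Part (b) with $H=K_\mu(u)/u$ therefore gives $Q(P_c,\theta'')\le2\pi\eta R^2K_\mu(u)$. By the triangle inequality,
\[
Q(P_c,\theta^+)\le2(1+\sqrt\pi)^2\eta R^2K_\mu(m(c))\le16\,\eta R^2K_\mu(m(c)).
\]
Integrating over $c$ gives $Q(G,\theta^+)\le16\Gamma$. The lemma follows from the triangle inequality for $\theta^-+\theta^+$.\qed

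\subsection{The proof of Lemma~\ref{lem:design}}

Let $\theta^{(j)}$ be the projection of $\theta$ onto the coordinates in $I_j$. The index $j$ ranges below over the finitely many blocks with $\theta^{(j)}\ne0$. Put
\[
v_j=\theta^{(j)}/\|\theta^{(j)}\|,\qquad b_j=\|\theta^{(j)}\|^2/\tau_j .
\]

\paragraph{Step 1: matching blocks with directions.} Starting from $0$, place consecutive intervals of lengths $\tau_j$ on the half-line, in nonincreasing order of $b_j$. Let $b^*$ equal $b_j$ on the interval of $j$, and $0$ elsewhere. In the same way, place intervals of lengths $s_i$ for the indices with $a_i>0$, in nonincreasing order of $a_i$, and let $a^*$ equal $a_i$ on the interval of $i$. This ordering exists because $A$ is compact. Let $\ell_{ji}$ be the length of the intersection of the interval of $j$ with the interval of $i$. Then
\begin{equation}\label{eq:marginals}
\sum_i\ell_{ji}\le\tau_j,\qquad\sum_j\ell_{ji}\le s_i .
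\end{equation}
For any $v>0$, the blocks with $\tau_j<v$ have total length less than $2v$, and $\sum_{\tau_j<v}b_j\tau_j\ge F_\nu(v)$. As $b^*$ is nonincreasing, it follows that
\[
\int_0^ub^*\ge\min\Bigl\{1,\frac u{2v}\Bigr\}\int_0^{2v}b^*\ge\frac12\min\Bigl\{1,\frac uv\Bigr\}F_\nu(v).
\]
Thus $\int_0^ub^*\ge K_\nu(u)/2$. The set $\{a^*>c\}$ is the interval from $0$ to $m_A(c)$, so
\begin{equation}\label{eq:matching}
\sum_{j,i}\ell_{ji}a_ib_j=\int_0^\infty a^*b^*=\int_0^\infty\Bigl(\int_0^{m_A(c)}b^*\Bigr)dc\ge\frac12\int_0^\infty K_\nu(m_A(c))\,dc .
\end{equation}

\paragraph{Step 2: the distribution.} For each pair $(j,i)$, give each of the two vectors $v_j\pm e_i$ the weight $\ell_{ji}/4$. By~\eqref{eq:marginals}, the weighted sum of their outer products is
\[
\sum_{j,i}\frac{\ell_{ji}}2\pa{v_j\otimes v_j+e_i\otimes e_i}\preccurlyeq\frac12\sum_j\tau_j\,v_j\otimes v_j+\frac12\Sigma\preccurlyeq\Sigma .
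\]
The last step holds because the blocks are disjoint and the eigenvalues in $I_j$ exceed $\tau_j$. The difference between $\Sigma$ and this sum is PSD and of trace class. Add its eigenvectors to the family, weighted by their eigenvalues, and discard any zero vectors. We obtain a countable family of vectors $f$ with weights $\omega_f\ge0$ such that $\sum_f\omega_f\,f\otimes f=\Sigma$.

Let $x=Rf/\norm f$ with probability $\omega_f\norm f^2/R^2$, and let $x=0$ with the remaining probability $1-\tr\Sigma/R^2$. Then $\E X=\Sigma$ and $\norm x\le R$. Let $y=\ip{w^*}x+\varepsilon$, with $\varepsilon$ as in the statement. This distribution belongs to $\Pc$.

For $f=v_j\pm e_i$, we claim that $\norm f_A^2\ge a_i\norm f^2/2$. If $i\notin I_j$, then $\norm f^2=2$ and $\norm f_A^2\ge a_i$. If $i\in I_j$, then $f$ is supported on $I_j$, where every $a_l$ is at least $a_i/2$. Moreover, $\sum_\pm\ip{v_j\pm e_i}z^2\ge2\ip{v_j}z^2$. Hence, for every $z\in\HH$,
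\begin{equation}\label{eq:fourth}
\E\norm{Xz}_A^2=R^2\sum_f\omega_f\ip fz^2\frac{\norm f_A^2}{\norm f^2}\ge\frac{R^2}4\sum_{j,i}\ell_{ji}a_i\ip{v_j}z^2 .
\end{equation}

\paragraph{Step 3: following the mean.} By Bernoulli's inequality,
\[
\ip{v_j}{z_t}=\frac1{\|\theta^{(j)}\|}\sum_{i\in I_j}\theta_i^2(1-\eta s_i)^t\ge\|\theta^{(j)}\|\,(1-2\eta\tau_jt)_+ .
\]
Since $L\ge1/(3\eta\tau_j)$, comparison with an integral gives
\[
\sum_{t<L}\ip{v_j}{z_t}^2\ge\|\theta^{(j)}\|^2\int_0^{1/(3\eta\tau_j)}(1-2\eta\tau_jt)^2\,dt=\frac{13\,b_j}{81\,\eta}\ge\frac{b_j}{7\eta}.
\]
Combining this with~\eqref{eq:fourth} and~\eqref{eq:matching}, we get
\begin{equation}\label{eq:raw}
\eta^2\sum_{t<L}\E\norm{Xz_t}_A^2\ge\frac{\eta R^2}{56}\int_0^\infty K_\nu(m_A(c))\,dc .
\end{equation}
On the other hand,
\begin{equation}\label{eq:drift}
\eta^2\sum_{t\ge0}\norm{\Sigma z_t}_A^2=\sum_ia_i\theta_i^2(\eta s_i)^2\sum_{t\ge0}(1-\eta s_i)^{2t}\le\norm\theta_A^2 .
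\end{equation}
Finally, $\varepsilon_k$, $x_k$ and $\delta_{k-1}$ are independent. Jensen's inequality, applied conditionally on $x_k$, gives
\begin{equation}\label{eq:jensen}
\E\norm{\zeta_k}_A^2=\sigma^2\tr{\Sigma A}+\E\norm{(\Sigma-X_k)\delta_{k-1}}_A^2\ge\sigma^2\tr{\Sigma A}+\E\norm{(\Sigma-X)z_{k-1}}_A^2 .
\end{equation}
The last term is nonnegative and equals $\E\norm{Xz_{k-1}}_A^2-\norm{\Sigma z_{k-1}}_A^2$. Summing over $k\le L$ and using~\eqref{eq:raw} and~\eqref{eq:drift} proves the lemma.\qed

\section{The proof of Theorem~\ref{thm:tik}}\label{app:tik}

The errors $\wh\delta_t=\wh w_t-w^*$ satisfy
\[
\wh\delta_t=q(I-\eta X_t)\wh\delta_{t-1}+q\eta\varepsilon_tx_t+(1-q)\theta .
\]
Their mean is $\wh z_t=q^tz_t+r_t$, where $r_t=(1-q)\sum_{j<t}q^jz_j$. The $i$th coordinate of $r_t$ is $\theta_i$ times a number between $0$ and $(1-q)Nh_0(s_i)\le h_0(s_i)$, where $h_0$ is the geometric filter. Hence $\norm{r_t}_\Sigma^2\le B$ for $t\le n$.

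Let $\wh\zeta_k=\varepsilon_kx_k+(\Sigma-X_k)\wh\delta_{k-1}$. As in Proposition~\ref{prop:filter}, the expected excess risk of the average equals
\[
\|\wh h_0(\Sigma)\theta\|_\Sigma^2+\eta^2\sum_{k=1}^n\E\|\wh h_k(\Sigma)\wh\zeta_k\|_\Sigma^2,
\]
where, with $p_j=q^j/N$ and $k\ge1$,
\[
\wh h_0(s)=\sum_{j=0}^n\chi_jp_j(1-\eta s)^j,\qquad\chi_j=\rho\bigl(1+(1-q)(n-j)\bigr),\qquad
\wh h_k(s)=q\rho\sum_{j=0}^{n-k}p_j(1-\eta s)^j .
\]
The numbers $\chi_j$ are nonincreasing, and they are at most $\rho+(1-q)N\le2$. They satisfy $\sum_j\chi_jp_j=1$, because $q^t+(1-q)\sum_{j<t}q^j=1$ for each $t$. Chebyshev's inequality for similarly ordered sequences gives $\wh h_0\ge h_0$. Thus $h_0\le\wh h_0\le2h_0$, and the first term of the risk lies between $B/4$ and $4B$.

For $k\ge1$ we have $\wh h_k\le\rho h_0$. If $k\le n_0=\lfloor(n+1)/2\rfloor$, the sum defining $\wh h_k$ contains at least the first half of the nonincreasing terms of $h_0$, so $\wh h_k\ge\rho h_0/4$. Consequently,
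\[
\Sigma\wh h_k(\Sigma)^2\preccurlyeq\rho^2G\quad(1\le k\le n),\qquad\Sigma\wh h_k(\Sigma)^2\succcurlyeq\frac{\rho^2}{64}G\quad(1\le k\le n_0).
\]

\paragraph{Upper bound.} We bound $\rho^2\eta^2\sum_k\E\|\wh\zeta_k\|_G^2$. Write $\wh\delta_t=q^t\alpha_t(\theta)+\phi_t+\wh\beta_t$, where $\phi_0=\wh\beta_0=0$ and
\[
\phi_t=q(I-\eta X_t)\phi_{t-1}+(1-q)\theta,\qquad\wh\beta_t=q(I-\eta X_t)\wh\beta_{t-1}+q\eta\varepsilon_tx_t .
\]
At the cost of a factor of $3$, we treat the three parts separately. The first contributes at most $\rho^2Q(G,\theta)\lesssim\rho^2(B+\Gamma)$, by Lemma~\ref{lem:interp}. The second has mean $r_t$. By $\norm G\le\mu$, Assumption~\ref{ass:cov} and Lemma~\ref{lem:mean}(a), it contributes at most $2\rho^2\eta^2R^2\mu nB\le2B$. For the third, the induction in Lemma~\ref{lem:noise} only gains a factor $q^2\le1$. Together with $\varepsilon_kx_k$, it therefore contributes at most $2\rho^2\eta^2n\sigma^2\tr{\Sigma G}\le2\rho V$.

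\paragraph{Lower bound.} Use the distribution of Lemma~\ref{lem:design} with $\nu=\mu$ and $A=G$. Since $n_0\ge(n+1)/3$, we have $n_0\ge L=\lceil N/3\rceil$. For $t<L$, \eqref{eq:N} gives $q^t\ge1-t/N\ge2/3$. Also $\ip{v_j}{r_t}\ge0$, so $\ip{v_j}{\wh z_t}\ge\frac23\ip{v_j}{z_t}\ge0$. The argument for~\eqref{eq:raw} now yields
\[
\eta^2\sum_{t<L}\E\norm{X\wh z_t}_G^2\ge\frac49\cdot\frac\Gamma{56}=\frac\Gamma{126}.
\]
By~\eqref{eq:drift} and $s_ig_i\le\mu^2$, we have $\eta^2\sum_{t<L}\norm{\Sigma\wh z_t}_G^2\le2B+2\eta^2\mu^2LB\le4B$. Inequality~\eqref{eq:jensen} holds with $\wh\zeta_k$ and $\wh z_{k-1}$ in place of $\zeta_k$ and $z_{k-1}$. We keep its first term for $k\le n_0$ and its second for $k\le L$. The risk is then at least
\[
\frac B4+\frac{\rho^2}{64}\pa{\frac V{3\rho}+\frac\Gamma{126}-4B}\gtrsim B+\rho V+\rho^2\Gamma,
\]
which completes the proof.\qed

\section{The proof of Theorem~\ref{thm:all}}\label{app:all}

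In this appendix, constants may depend on $\Sigma$, $R$ and $\eta$, and on nothing else. Let $\RR(p)=\sup_\Pc\E\Delta(\bw_p)$, and let $\RR_{\mathrm{unif}}$ be its value for uniform weights. Put
\[
\mu=\frac1{\eta(n+1)},\qquad\kappa=1-\frac1r\in(0,1),\qquad B^-=\sum_{s_i\le\mu}s_i\theta_i^2 .
\]
The eigenvalue condition gives $\sum_{s_i\le v}s_i\lesssim v^\kappa$ for all $v>0$, and $\sum_{s_i\le v}s_i\gtrsim v^\kappa$ for $v\le1/\eta$. So there is a constant $c_0\in(0,1)$ such that
\begin{equation}\label{eq:band}
\sum_{c_0v<s_i\le v}s_i\gtrsim v^\kappa\qquad(0<v\le1/\eta).
\end{equation}
Furthermore, $\eta s_1<\eta\tr\Sigma\le1$, and hence
\begin{equation}\label{eq:survive}
(1-\eta s_i)^t\gtrsim1\qquad\text{whenever }0\le\eta s_it\le1 .
\end{equation}

\paragraph{Step 1: the uniform average.} For $c<\mu$ we have $m(c)\le\sum_{s_i\le\mu^2/c}s_i\lesssim\mu^\kappa(\mu/c)^\kappa$. By~\eqref{eq:mass}, this gives $V\lesssim\sigma^2\mu^\kappa$. Since $K_\mu(au)\le\max\{1,a\}K_\mu(u)$, it also gives $\Gamma\lesssim\mu K_\mu(\mu^\kappa)$. Next, $F_\mu(v)\le(1+v/\mu^\kappa)K_\mu(\mu^\kappa)$, so
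\[
B-B^-\le\sum_{j\ge0:\,2^j\mu<s_1}2^{-j}\mu F_\mu(2^{j+1}\mu)
\le\mu K_\mu(\mu^\kappa)\sum_{j\ge0:\,2^j\mu<s_1}\pa{2^{-j}+2\mu^{1-\kappa}}\lesssim\mu K_\mu(\mu^\kappa).
\]
The last step holds because the sum has at most $1+\log_2(1/(\eta\mu))$ terms. Theorem~\ref{thm:main} with $q=1$ now shows that
\begin{equation}\label{eq:unif}
\RR_{\mathrm{unif}}\lesssim B^-+\sigma^2\mu^\kappa+\mu K_\mu(\mu^\kappa).
\end{equation}

\paragraph{Step 2: choosing a time scale for $p$.} From now on, $T$ and $h_k$ refer to the given weights $p$. If $p_0\ge1/2$, then $h_0\ge1/2$, and~\eqref{eq:identity} gives $\RR(p)\ge\Delta(w_0)/4$. Suppose that $p_0<1/2$. For $j\ge0$, define
\[
N_j=2^{-j}(n+1),\qquad W_j=\PP{1\le T<N_j}.
\]
Then $W_0>1/2$, and $W_j=0$ once $N_j\le1$. Let $l$ be the largest integer such that $W_j\ge2^{-1-\kappa j/2}$ for all $0\le j\le l$. Set $\nu=2^l\mu=1/(\eta N_l)$, which is less than $1/\eta$. By the maximality of $l$,
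\begin{equation}\label{eq:scale}
\PP{N_l/2\le T<N_l}\ge W_l-W_{l+1}\gtrsim2^{-\kappa l/2}=(\mu/\nu)^{\kappa/2}.
\end{equation}

\paragraph{Step 3: the bias.} By~\eqref{eq:survive}, $h_0(s_i)\gtrsim1$ when $s_i\le\mu$. If $2^{j-1}\mu<s_i\le2^j\mu$ with $1\le j\le l$, then $h_0(s_i)\gtrsim W_j$, so $s_ih_0(s_i)^2\gtrsim2^{(1-\kappa)j}\mu\ge\mu$. The first term of~\eqref{eq:identity} therefore gives
\begin{equation}\label{eq:biasall}
\RR(p)\gtrsim\sum_{s_i\le\nu}\theta_i^2\min\{s_i,\mu\}=B^-+\mu F_\mu(\nu).
\end{equation}

\paragraph{Step 4: the fluctuations.} Let $P$ be the projection onto the span of $\{e_i:c_0\nu<s_i\le\nu\}$, and let $L=\lceil N_l/3\rceil$. On the event in~\eqref{eq:scale} we have $T\ge L$, and in particular $L\le n$. By~\eqref{eq:survive} and~\eqref{eq:scale}, there is a constant $c'>0$ such that
\[
\Sigma h_k(\Sigma)^2\succcurlyeq c'\,\nu(\mu/\nu)^\kappa P\succcurlyeq c'\mu P\qquad(1\le k\le L).
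\]
The operator $P$ has finite rank and vanishes on every block above $\nu$, so Lemma~\ref{lem:design} applies with $A=P$. By~\eqref{eq:band}, $\tr{\Sigma P}\gtrsim\nu^\kappa\ge\mu^\kappa$. The first term in the lemma is thus $\gtrsim\sigma^2\nu^{\kappa-1}$, and the integral equals $K_\nu(\tr{\Sigma P})\gtrsim K_\nu(\mu^\kappa)$. Substituting into~\eqref{eq:identity}, we obtain, for a constant $c''>0$,
\[
\RR(p)\gtrsim\sigma^2\mu^\kappa+\mu\pa{c''K_\nu(\mu^\kappa)-\norm{P\theta}^2}_+ .
\]
On the range of $P$ we have $\min\{s_i,\mu\}\ge c_0\mu$, so~\eqref{eq:biasall} gives $\mu\norm{P\theta}^2\lesssim\RR(p)$. It follows that
\[
\RR(p)\gtrsim B^-+\sigma^2\mu^\kappa+\mu\bigl(F_\mu(\nu)+K_\nu(\mu^\kappa)\bigr).
\]
Finally, $F_\mu(v)\le F_\mu(\nu)+F_\nu(v)$ for all $v$, so $K_\mu(u)\le F_\mu(\nu)+K_\nu(u)$. Comparing with~\eqref{eq:unif} gives $\RR(p)\gtrsim\RR_{\mathrm{unif}}$.\qed

\end{document}
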